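\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Deterministic Incremental Subgradient Methods with Stateless Users and Near-Optimal Complexity for Lipschitz Convex Optimization on a Ring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper studies a ring of $I$ users, each of which owns a Lipschitz convex objective function and a Lipschitz convex constraint function on a real Hilbert space. The users are stateless: one token moves between neighbors, and a user remembers nothing after passing it on. The task is to minimize the average objective over a simple bounded convex set to relative accuracy $\epsilon$ while satisfying every constraint to the same accuracy. The problem is assumed to be feasible, and repeated queries are assumed to receive the same answer. The classical cyclic guarantee is $O(I/\epsilon^2)$ subgradient evaluations. It is shown that a deterministic method needs only $O(I/\epsilon+1/\epsilon^2)$ evaluations and messages, up to a power of $\log I$ and a factor $\log\log(1/\epsilon)$. Up to these factors, this matches the lower bound in infinite dimension for deterministic methods with unlimited memory and unrestricted access to the users. Two implementations are given. In the first, the token travels in one fixed direction and holds $O(\log^4 I)$ vectors; it uses an unstable recursion and so requires exact arithmetic. The second avoids that recursion by moving in both directions and holds $O(I^\gamma)$ vectors for any fixed $\gamma>0$, with the power of $\log I$ depending on $\gamma$. The main tool is a smoothing that couples the users at every dyadic distance and can be evaluated accurately, from scratch, in polylogarithmically many sweeps.

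\medskip
\noindent{\bf Keywords:} incremental subgradient method, memory, nonsmooth convex optimization, oracle complexity, ring network, sublevel set\\
\noindent{\bf Mathematics Subject Classification:} 65K05, 90C25, 90C60

\section{Introduction}\label{sec:1}
This paper deals with a network of $I$ users who want to minimize the average of their private nonsmooth convex functions over the intersection of their private sublevel sets. In an {\em incremental method}, an estimate travels around a ring, and each user updates it with its own subgradient. The users talk only to their neighbors, they store nothing between visits, and the message is small. The question considered here is how much efficiency this architecture costs.

The starting point is the work of Iiduka \cite{iiduka}, which analyzes parallel and incremental subgradient methods over fixed point sets of quasi-nonexpansive mappings. Its main application is to sublevel sets, which are the fixed point sets of subgradient projections (see also \cite{helou}). The rate estimates in \cite{iiduka} deteriorate as $I$ grows, whereas its experiments found the incremental method to be fast for every $I$ tested. This suggests asking whether some method with the same architecture can have a leading cost that is essentially independent of $I$.

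Several bounds are available for the problem without private constraints. The cyclic incremental subgradient method reaches accuracy $\epsilon$ with $O(I/\epsilon^2)$ evaluations, and random sampling lowers this to $O(1/\epsilon^2)$ \cite{nedic}. Random reshuffling has intermediate guarantees \cite{koren,liu}; see \cite[Section 3.4]{rr} for a recent account. On a ring, however, reaching a randomly chosen user takes of the order of $I$ messages. Cyclic sampling attains the rate of random sampling if different users may end with different points \cite{eichner}. With proximity operators, $O(I/\epsilon)$ evaluations suffice, and no deterministic method does better \cite{ws}. Replacing each proximity operator by local subgradient steps, as in communication sliding \cite{lan}, keeps the number of rounds at $O(1/\epsilon)$ but gives $O(I/\epsilon^2)$ evaluations again. For the maximum of $I$ convex functions, which is the relevant quantity for constraints, the bound $O(I/\epsilon^2)$ was improved in \cite{carmon} by random sampling.

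The main contribution of this paper (Theorem \ref{thm:main}) is a deterministic method with stateless users whose numbers of evaluations and of messages are both
\[
O\left(\frac{I}{\epsilon}+\frac{1}{\epsilon^2}\right)
\]
up to a power of $\log I$ and a factor $\log\log(1/\epsilon)$. The data are assumed to be Lipschitz, the domain bounded, the constraints consistent, and the answers to repeated queries identical. No constraint qualification, error bound, or strong convexity is needed. The method has two implementations.
\begin{itemize}
\item The {\em one-way} implementation visits the users in the fixed order $1,2,\ldots,I,1,2,\ldots$ with a token of $O(\log^4 I)$ vectors. It runs a linear recursion in its unstable direction, so it is a result about exact arithmetic and not about bits.
\item The {\em two-way} implementation may pass the token to either neighbor and does not use that recursion. Its token holds $O(I^\gamma)$ vectors for any fixed $\gamma>0$, and the power of $\log I$ depends on $\gamma$.
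\end{itemize}
Thus, up to the stated factors, a ring of stateless users is as efficient as any deterministic centralized method.

The second contribution is the smoothing on which the method rests (Theorems \ref{thm:sum} and \ref{thm:max}). Smoothing each function separately creates $I$ proximal problems, each of which needs many subgradient steps. Here the dual variables of users $i$ and $l$ are instead coupled with a weight of about $\log(I/|i-l|)$. For this coupling, $O(\log^3 I)$ cyclic sweeps, with one subgradient per user in each, evaluate the smoothed average with an error almost $I$ times smaller than the smoothing parameter. No warm start is required. Because there are so few sweeps, the users can recompute their dual variables instead of storing them.

Several ingredients are known. Smoothing by dual regularization is due to Nesterov \cite{nesterov}. The outer iteration is the accelerated scheme of \cite{at}, analyzed with an inexact oracle as in \cite{dgn}. The sweeps use a splitting into symmetric and skew-symmetric parts, in the spirit of \cite{bgn}, and logarithmic bounds on triangular parts of matrices were applied to relaxation methods in \cite{oswald}. Recomputing in place of storing is the idea of checkpointing \cite{griewank}.

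The remaining sections proceed as follows. Section \ref{sec:2} states the problem and the model of computation. Section \ref{sec:3} analyzes the sweeps and implements them with stateless users. Section \ref{sec:4} constructs the smoothings and proves the main theorem. Section \ref{sec:5} recalls the matching lower bound and shows that the result does not extend to arbitrary quasi-nonexpansive mappings. Section \ref{sec:6} lists open questions.

\section{Mathematical Preliminaries}\label{sec:2}
Throughout, $H$ is a real Hilbert space, $I\geq2$, and $\mathcal{I}:=\{1,\ldots,I\}$. The constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Conjugates, projections, and fixed point sets}
The facts in this subsection can be found in \cite{bc,iiduka}. Let $h\colon H\to\mathbb{R}$ be convex and $M$-Lipschitz. Its subdifferential $\partial h(x)$ is nonempty for all $x$. Its conjugate $h^*(u):=\sup_x\{\ip{u}{x}-h(x)\}$ is convex and is finite only if $\|u\|\leq M$. Moreover,
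\begin{equation}\label{fy}
\ip{u}{x}-h^*(u)\leq h(x),\quad\text{with equality if }u\in\partial h(x).
\end{equation}
If $P_C$ is the metric projection onto a closed convex set $C$ and $v'=P_C(v-\xi)$, then
\begin{equation}\label{proj}
2\ip{\xi}{v'-x}\leq\|v-x\|^2-\|v'-x\|^2-\|v'-v\|^2\quad(x\in C).
\end{equation}
A mapping $Q\colon H\to H$ is {\em quasi-firmly nonexpansive} if $\ip{x-Q(x)}{Q(x)-y}\geq0$ for all $x\in H$ and all fixed points $y$ of $Q$. Examples are metric projections and the subgradient projection relative to a convex function $h$ with $\{h\leq 0\}\neq\emptyset$. The fixed point set of the latter is $\{h\leq0\}$.

\subsection{Main problem}
User $i$ has an objective function $f^{(i)}$ and a constraint function $c^{(i)}$. Put
\[
f:=\frac1I\sum_{i\in\mathcal{I}}f^{(i)},\quad
c:=\max\{0,c^{(1)},\ldots,c^{(I)}\},\quad
X:=\{x\in C\colon c(x)=0\},\quad f^\star:=\inf_X f.
\]

\begin{prob}\label{prob}
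Assume the following.
\begin{enumerate}
\item[(A1)] Each $f^{(i)}\colon H\to\mathbb{R}$ is convex and $G$-Lipschitz, and each $c^{(i)}\colon H\to\mathbb{R}$ is convex and (after scaling) $1$-Lipschitz.
\item[(A2)] $C$ is closed and convex, $P_C$ is computable, $x_0\in C$, $\|x-x_0\|\leq R$ for all $x\in C$, and $X\neq\emptyset$.
\item[(A3)] In one {\em evaluation} at $x\in H$, user $i$ obtains a subgradient of $f^{(i)}$, or the value and a subgradient of $c^{(i)}$. A repeated query receives the same answer.
\item[(A4)] User $i$ can send messages to users $i-1$ and $i+1$ (modulo $I$).
\end{enumerate}
Given $I,G,R,x_0$, and $\epsilon\in(0,1)$, find an {\em $\epsilon$-solution}, i.e., a point $z\in C$ with
\[
f(z)\leq f^\star+\epsilon GR\quad\text{and}\quad c(z)\leq\epsilon R.
\]
\end{prob}

The set $X$ is weakly compact, so $f^\star$ is attained. Replacing $c^{(i)}$ by its positive part, we assume from now on that $c^{(i)}\geq0$. If user $i$ has a metric projection $Q^{(i)}$, it can take $c^{(i)}(x):=\|x-Q^{(i)}(x)\|$, and one projection provides an evaluation. If all users do so, $c(z)$ is the largest fixed point residual.

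\begin{defn}
In a {\em stateless method}, all information is kept on a single token. The user holding the token may make its own evaluations, compute with scalars, form linear combinations of vectors, and apply $P_C$. It then sends the token to a neighbor, which counts as one {\em message}, and retains nothing. The {\em size} of the token is the largest number of vectors and real scalars in use at one time, including working storage. The method is {\em one-way} if user $i$ always sends to user $i+1$.
\end{defn}

\section{Incremental Sweep Method}\label{sec:3}
This section treats an auxiliary concave maximization problem with one variable per user. The variables lie in a real Hilbert space $E$, which will later be $H$ or $H\times\mathbb{R}$. Set
\[
p:=\lceil\log_2I\rceil,\quad d:=p+1,\quad N:=1+64p^2,\quad D:=\lceil N\ln I\rceil=O(d^3).
\]

\subsection{Coupling matrix}
For $a=0,1,\ldots,p$, let $\sigma_a:=2^{-a}$ and $\rho_a:=1-\sigma_a$. Let $K_a$ be the $I\times I$ matrix with entries $\rho_a^{|i-l|}$, where $K_0=\mathrm{Id}$. Define $K:=\sum_{a=0}^pK_a$, let $L$ be its strictly lower triangular part, and put $S:=L-L^\top$. Then
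\begin{equation}\label{split}
K=L+L^\top+d\,\mathrm{Id},\qquad K+S=2L+d\,\mathrm{Id}.
\end{equation}
These matrices act on $g=(g_1,\ldots,g_I)\in E^I$. We write $\|g\|^2:=\sum_i\|g_i\|^2$, $\|g\|_K^2:=\ip{Kg}{g}$, and $\Sigma g:=\sum_ig_i$.

\begin{lem}\label{lem:K}
The following hold for all $g,u\in E^I$:
\begin{enumerate}
\item[(i)] $\|g\|^2\leq\|g\|_K^2\leq8I\|g\|^2$;
\item[(ii)] $\|\Sigma g\|^2\leq2\|g\|_K^2$;
\item[(iii)] $|\ip{Sg}{u}|\leq4p\|g\|_K\|u\|_K$.
\end{enumerate}
\end{lem}

Part (iii) is the reason for using all dyadic scales. Measured in the norm defined by $K$, the triangular part of $K$ is only logarithmically large.

\begin{proof}
Extend $g$ and $u$ by zero to $\mathbb{Z}$, and take Fourier series in the complexification of $E$. At frequency $\omega$, put $t:=2|\sin(\omega/2)|$. The symbol $\widehat K$ of $K$ and the symbol $\widehat S$ of $S$ satisfy
\[
\widehat K(\omega)=\sum_{a=0}^p\frac{\sigma_a(1+\rho_a)}{\sigma_a^2+\rho_at^2},\qquad
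|\widehat S(\omega)|=\sum_{a=1}^p\frac{2\rho_a|\sin\omega|}{\sigma_a^2+\rho_at^2}.
\]

(i) Each $K_a$ has a positive symbol and is therefore positive semidefinite. Since $K_0=\mathrm{Id}$, the first inequality follows. The row sums of the nonnegative symmetric matrix $K$ are at most $\sum_a2/\sigma_a\leq2^{p+2}\leq8I$, which gives the second.

(ii) Write $\rho:=\rho_p$, and let $\mathbf{1}\in\mathbb{R}^I$ be the vector of ones. We have $(1-\rho)\sum_l\rho^{|i-l|}=1+\rho-\rho^i-\rho^{I-i+1}$. Hence,
\[
\zeta:=\frac{(1-\rho)\mathbf{1}+\rho\,(1,0,\ldots,0,1)^\top}{1+\rho}
\]
satisfies $K_p\zeta=\mathbf{1}$ and $\zeta^\top K_p\zeta=(I\sigma_p+2\rho)/(1+\rho)\leq2$. For a unit vector $e\in E$, the Cauchy--Schwarz inequality for $K_p$ gives $\ip{\Sigma g}{e}=\ip{K_pg}{(\zeta_ie)_i}\leq\sqrt2\|g\|_K$.

(iii) Put $\bar t:=\max\{t,\sigma_p\}\leq2$. Since $|\sin\omega|\leq\bar t$ and $\sigma_a^2+\rho_at^2\geq\rho_a\bar t^2$, we have $|\widehat S(\omega)|\leq2p/\bar t$. Choose $a\in\{0,\ldots,p\}$ with $\sigma_a\leq\bar t\leq2\sigma_a$. The corresponding term of $\widehat K(\omega)$ is at least $\sigma_a/\bar t^2\geq1/(2\bar t)$. Thus $|\widehat S|\leq4p\widehat K$. Parseval's identity and the Cauchy--Schwarz inequality give (iii).
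\end{proof}

\subsection{Convergence rate analysis of the sweeps}
Let $\lambda>0$ and $\mu:=\lambda d$, and let $\varphi_i\colon E\to\mathbb{R}\cup\{-\infty\}$ $(i\in\mathcal{I})$ be concave. The following algorithm approximately maximizes
\begin{equation}\label{Phi}
\Phi(g):=\sum_{i\in\mathcal{I}}\varphi_i(g_i)-\frac\lambda2\|g\|_K^2.
\end{equation}

\begin{algo}\label{algo:1}
\text{}

Step 0. Choose $g^0\in E^I$ with $\Phi(g^0)>-\infty$, and set $j:=1$.

Step 1. For $i=1,\ldots,I$ in turn, user $i$ forms the shift
\[
s_i^j:=\lambda\left(2Lg^j-Sg^{j-1}\right)_i
\]
and computes an approximate maximizer $g_i^j$ of
\[
m_i^j(u):=\varphi_i(u)-\ip{s_i^j}{u}-\frac\mu2\|u\|^2\quad(u\in E).
\]

Step 2. If $j=D$, return $\Sigma g^D$. Otherwise, increase $j$ by one and go to Step 1.
\end{algo}

Since $L$ is strictly lower triangular, $s_i^j$ involves $g_l^j$ only for $l<i$. Denote the total local error of sweep $j$ by $\Gamma_j:=\sum_i(\sup m_i^j-m_i^j(g_i^j))$.

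\begin{thm}\label{thm:sweep}
Suppose that $\sup\Phi$ and $\Gamma_1,\ldots,\Gamma_D$ are finite. Then
\begin{align}
\Phi(g^j)&\geq\Phi(g^{j-1})-2d\Gamma_j\quad(1\leq j\leq D),\label{ascent}\\
\sup\Phi-\Phi(g^D)&\leq\frac{\sup\Phi-\Phi(g^0)}{I}+2dN\max_j\Gamma_j.\label{linear}
\end{align}
\end{thm}

\begin{proof}
Fix $j$, and write $g:=g^j$, $\Delta:=g^j-g^{j-1}$, $m_i:=m_i^j$, and $\gamma_i:=\sup m_i-m_i(g_i)$. Let $u\in E^I$ with $\Phi(u)>-\infty$, and let $\alpha:=1/(2d)$. The strong concavity of $m_i$ gives
\[
m_i(g_i)+\gamma_i\geq m_i(g_i+\alpha(u_i-g_i))
\geq(1-\alpha)m_i(g_i)+\alpha m_i(u_i)+\frac\mu2\alpha(1-\alpha)\|u_i-g_i\|^2.
\]
Dividing by $\alpha$, expanding $m_i$, and using $\alpha\mu=\lambda/2$, we obtain
\[
\varphi_i(u_i)-\varphi_i(g_i)\leq\ip{s_i^j+\mu g_i}{u_i-g_i}+\frac\lambda4\|u_i-g_i\|^2+2d\gamma_i.
\]
By \eqref{split}, $s^j+\mu g=\lambda(Kg+S\Delta)$. Summing over $i$ and using Lemma \ref{lem:K}(i) therefore gives
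\begin{equation}\label{key}
\Phi(u)-\Phi(g)\leq\lambda\ip{S\Delta}{u-g}-\frac\lambda4\|u-g\|_K^2+2d\Gamma_j.
\end{equation}
Put $e_j:=\sup\Phi-\Phi(g^j)$. Since $\ip{S\Delta}{\Delta}=0$, the choice $u=g^{j-1}$ yields
\[
\frac\lambda4\|\Delta\|_K^2\leq e_{j-1}-e_j+2d\Gamma_j,
\]
which proves \eqref{ascent}. For general $u$, Lemma \ref{lem:K}(iii) bounds the right side of \eqref{key} by $16p^2\lambda\|\Delta\|_K^2+2d\Gamma_j$. Hence,
\[
e_j\leq64p^2(e_{j-1}-e_j+2d\Gamma_j)+2d\Gamma_j,
\quad\text{i.e.,}\quad e_j\leq\left(1-\frac1N\right)e_{j-1}+2d\Gamma_j.
\]
Induction and $(1-1/N)^D\leq1/I$ give \eqref{linear}.
\end{proof}

\subsection{Implementation with stateless users}
As written, Algorithm \ref{algo:1} stores $g^{j-1}$, which consists of $I$ vectors. This storage can be avoided under the following assumption.

\begin{assum}\label{assum}
User $i$ computes $g_i^0$ from $O(1)$ parameters on the token, and it computes $g_i^j$ $(j\geq1)$ from these parameters and $s_i^j$. Each such {\em local step} $(i,j)$ is deterministic and uses working storage of size $O(1)$.
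\end{assum}

\begin{thm}\label{thm:impl}
Under Assumption \ref{assum}, the output of Algorithm \ref{algo:1} can be computed by stateless users in either of the following ways.
\begin{enumerate}
\item[(i)] {\em (One-way.)} The token has size $O(d^4)$, there are $(D+1)I$ messages, and each local step is executed at most $D+1$ times.
\item[(ii)] {\em (Two-way.)} For any integer $q\geq1$, the token has size $O(qI^{1/q}d^4)$, there are $O((D+1)^qI)$ messages, and each local step is executed at most $(D+1)^q$ times.
\end{enumerate}
\end{thm}

Implementation (i) uses recursion \eqref{reverse} below, which can amplify a perturbation by $2^I$. Implementation (ii) uses the recursions \eqref{rec} only in their contracting directions. Both statements are proved for exact arithmetic.

\begin{proof}
For $a=1,\ldots,p$, define
\[
A_{a,i}^j:=\sum_{l<i}\rho_a^{i-l}g_l^j,\qquad B_{a,i}^j:=\sum_{l>i}\rho_a^{l-i}g_l^j,
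\]
and let $A_i^j$ and $B_i^j$ denote the corresponding $p$-tuples. Then $A_1^j=B_I^j=0$, and
\begin{gather}
s_i^j=\lambda\sum_{a=1}^p\left(2A_{a,i}^j-A_{a,i}^{j-1}+B_{a,i}^{j-1}\right),\label{shift}\\
A_{a,i+1}^j=\rho_a(A_{a,i}^j+g_i^j),\qquad B_{a,i-1}^j=\rho_a(B_{a,i}^j+g_i^j).\label{rec}
\end{gather}

(i) The token makes circuits $t=0,1,\ldots,D$, and circuit $t$ reproduces sweeps $0,\ldots,t$ simultaneously. Suppose that $B_0^j$ $(j<t)$ were saved on the token in the earlier circuits. We show by induction on $i$ that the token can arrive at user $i$ with $A_i^j$ $(j\leq t)$ and $B_{i-1}^j$ $(j<t)$. This holds for $i=1$. User $i$ treats $j=0,\ldots,t$ in order. It executes local step $(i,j)$ and then, if $j<t$, computes
\begin{equation}\label{reverse}
B_{a,i}^j=\rho_a^{-1}B_{a,i-1}^j-g_i^j.
\end{equation}
By \eqref{shift}, the shift $s_i^{j+1}$ is now available for the next local step. Finally, the user computes $A_{i+1}^j$ $(j\leq t)$ from \eqref{rec}, which completes the induction. Assumption \ref{assum} ensures that every recomputed $g_i^j$ equals its original value.

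During circuit $t$, the token also accumulates $\Sigma g^t$ and $B_{a,0}^t=\sum_i\rho_a^ig_i^t$. The latter is what circuit $t+1$ needs. At all times, $O(pD)=O(d^4)$ elements of $E$ are in use.

(ii) For an interval $J=\{l,\ldots,r\}$, put $b_a^j(J):=\sum_{i\in J}\rho_a^{i-l+1}g_i^j$. Then
\begin{equation}\label{block}
B_{a,l-1}^j=\rho_a^{|J|}B_{a,r}^j+b_a^j(J).
\end{equation}
We define a procedure $\mathrm{Run}(J,t)$ that starts at user $l$ and ends at user $r$. Its input is $A_l^j$ $(j\leq t)$ and $B_r^j$ $(j<t)$. Its output is $A_{r+1}^j$ $(j\leq t)$, the tuple $b^t(J)$, and $\sum_{i\in J}g_i^t$.

If $J=\{i\}$, user $i$ executes the local steps $(i,0),\ldots,(i,t)$ by using \eqref{shift} and forms the output directly. Otherwise, let $W:=\lceil I^{1/q}\rceil$, take the least $k$ with $|J|\leq W^k$, and split $J$ into at most $W$ consecutive intervals of length at most $W^{k-1}$. For $t'=0,\ldots,t$, make a pass that starts at user $l$ and calls $\mathrm{Run}(J',t')$ on these subintervals $J'$ from left to right, saving each $b^{t'}(J')$. The $A$-inputs of a call come from the input of $\mathrm{Run}(J,t)$ or from the preceding call. The $B$-inputs concern only sweeps $j<t'$. They follow from \eqref{block}, the input $B_r^j$, and the tuples saved in earlier passes. The last pass supplies the output, because $b_a^t(J)=\sum_{J'}\rho_a^{\min J'-l}b_a^t(J')$.

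The call $\mathrm{Run}(\mathcal{I},D)$ with zero input returns $\Sigma g^D$. There are at most $q$ levels of splitting, each of which keeps $O(WpD)$ elements of $E$ on the token. Each level multiplies the number of calls by at most $D+1$, which gives the bound on the local steps. Outside its subcalls, a pass over $J$ needs at most $2|J|$ messages, including the walk back to user $l$. The total is at most $2I\sum_{k=1}^q(D+1)^k\leq4I(D+1)^q$.
\end{proof}

\section{Accelerated Incremental Subgradient Method}\label{sec:4}
This section uses Algorithm \ref{algo:1} to smooth $f$ and $c$ in the following sense.

\begin{defn}
A {\em $(\beta,\nu)$-smoothing} of $h\colon H\to\mathbb{R}$ provides, for every $\lambda>0$, a function $F$ with $F\leq h\leq F+\beta\lambda$ and a routine with the following property. Given $w\in H$, the routine returns the gradient of a continuous affine function $\ell_w$ such that
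\begin{equation}\label{oracle}
0\leq F(x)-\ell_w(x)\leq\frac2\lambda\|x-w\|^2+\frac{\nu\lambda}{I}\quad(x\in H).
\end{equation}
\end{defn}

The important feature of \eqref{oracle} is the divisor $I$. Both smoothings are obtained from the next lemma, in which $\xi(g)$ denotes the $H$-component of $\Sigma g$.

\begin{lem}\label{lem:smooth}
Let $\mathcal{D}\subset E^I$ be convex, let $\chi\colon\mathcal{D}\to\mathbb{R}$ be convex, and put
\begin{equation}\label{Psi}
\Psi_x(g):=\ip{\xi(g)}{x}-\chi(g)-\frac\lambda2\|g\|_K^2,\qquad F(x):=\sup_{g\in\mathcal{D}}\Psi_x(g).
\end{equation}
If $g\in\mathcal{D}$ satisfies $\Psi_w(g)\geq F(w)-\eta$, then
\[
0\leq F(x)-\Psi_x(g)\leq\frac2\lambda\|x-w\|^2+2\eta\quad(x\in H).
\]
\end{lem}

\begin{proof}
The first inequality is the definition of $F$. For $u\in\mathcal{D}$, evaluating $\Psi_w$ at $(u+g)/2$ gives
\[
\Psi_w(g)+\eta\geq\frac{\Psi_w(u)+\Psi_w(g)}{2}+\frac\lambda8\|u-g\|_K^2.
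\]
Together with Lemma \ref{lem:K}(ii), this implies that
\[
\Psi_x(u)-\Psi_x(g)\leq2\eta-\frac\lambda8\|\xi(u-g)\|^2+\ip{\xi(u-g)}{x-w}\leq2\eta+\frac2\lambda\|x-w\|^2.\qedhere
\]
\end{proof}

\subsection{Smoothing the objective function}

\begin{thm}\label{thm:sum}
Under (A1) and (A3), $f/G$ has a $(4,\nu)$-smoothing with $\nu=8+2d^2N=O(d^4)$. Its routine is one run of Algorithm \ref{algo:1}. This run satisfies Assumption \ref{assum}, and each local step is one subgradient evaluation.
\end{thm}

\begin{proof}
Let $E:=H$ and $h_i:=f^{(i)}/(IG)$, which is $(1/I)$-Lipschitz. In \eqref{Psi}, take $\chi(g):=\sum_ih_i^*(g_i)$ and $\mathcal{D}:=\{\chi<\infty\}$. By \eqref{fy}, $F\leq f/G$. If $g_i^0\in\partial h_i(w)$ for all $i$, then $\|g^0\|_K^2\leq8$ by Lemma \ref{lem:K}(i). Hence,
\[
F(w)\geq\Psi_w(g^0)\geq f(w)/G-4\lambda.
\]
This gives $\beta=4$ and also $F(w)-\Psi_w(g^0)\leq4\lambda$.

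Run Algorithm \ref{algo:1} from $g^0$ with $\varphi_i(u):=\ip{u}{w}-h_i^*(u)$, so that $\Phi=\Psi_w$. The local step is
\[
g_i^j\in\partial h_i(w-s_i^j).
\]
By \eqref{fy}, $\sup m_i^j\leq h_i(w-s_i^j)=m_i^j(g_i^j)+(\mu/2)\|g_i^j\|^2$. Thus $\Gamma_j\leq\lambda d/(2I)$, and \eqref{linear} gives $F(w)-\Psi_w(g^D)\leq(4+d^2N)\lambda/I$. Lemma \ref{lem:smooth} proves \eqref{oracle} for $\ell_w(x):=\Psi_x(g^D)$, whose gradient is $\Sigma g^D$.
\end{proof}

\subsection{Smoothing the constraint functions}
In a maximum, the weights of the users are not known in advance. They are therefore included in the dual variables, and each user does local work in proportion to its weight.

\begin{thm}\label{thm:max}
Under (A1) and (A3), $c$ has a $(d,\nu)$-smoothing with $\nu=O(d^5)$. Its routine consists of one circuit that computes $c(w)$ and $d$ runs of Algorithm \ref{algo:1}, with storage of size $O(1)$ between runs. The runs satisfy Assumption \ref{assum}, and each sweep uses $O(dI)$ evaluations in total.
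\end{thm}

\begin{proof}
Let $E:=H\times\mathbb{R}$. For $u=(\xi,\pi)\in E$, define
\[
\chi_i(u):=\sup_{x\in H}\{\ip{\xi}{x}-\pi c^{(i)}(x)\}\ \text{ if }\pi\geq0,\qquad\chi_i(u):=\infty\ \text{ if }\pi<0.
\]
The function $\chi_i$ is convex and is finite only if $\|\xi\|\leq\pi$. For $\pi\geq0$,
\begin{equation}\label{fy2}
\ip{\xi}{x}-\chi_i(u)\leq\pi c^{(i)}(x),\quad\text{with equality if }\xi\in\pi\partial c^{(i)}(x).
\end{equation}
Let $\pi(g)$ be the real component of $\Sigma g$. Define $\Psi_x$ on $E^I$ by \eqref{Psi} with $\chi(g):=\sum_i\chi_i(g_i)$, and define $F$ with $\mathcal{D}:=\{g\colon\chi(g)<\infty,\ \pi(g)=1\}$. Then \eqref{fy2} gives $F\leq c$. Now choose $i$ with $c^{(i)}(x)=c(x)$ and $\zeta\in\partial c^{(i)}(x)$. If the only nonzero entry of $g$ is $g_i=\pi(\zeta,1)$ with $\pi>0$, then
\begin{equation}\label{single}
\Psi_x(g)\geq\pi c(x)-\lambda d\pi^2.
\end{equation}
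The choice $\pi=1$ shows that $F\geq c-\lambda d$.

Fix $w\in H$. To remove the condition $\pi(g)=1$, consider, for $t\geq0$,
\[
\Phi_t(g):=\Psi_w(g)-(c(w)-t)\pi(g).
\]
This function has the form \eqref{Phi}. Inequalities \eqref{fy2} and \eqref{single} and Lemma \ref{lem:K}(ii) give
\begin{equation}\label{range}
\Phi_t(g)\leq t\pi(g)-\frac\lambda4\pi(g)^2,\qquad\frac{t^2}{4\lambda d}\leq\sup\Phi_t\leq\frac{t^2}{\lambda}.
\end{equation}
We apply Algorithm \ref{algo:1} to $\Phi_t$ with $g^0:=0$, for which $\Phi_t(g^0)=0$.

{\em The local step.} Write $s_i^j=(s',s'')$, $y:=w-s'$, and $b:=c(w)-t+s''$. The local function is
\[
m(u)=\psi(u)-\frac\mu2\|u\|^2,\qquad\psi(u):=\ip{\xi}{y}-\chi_i(u)-b\pi.
\]
Put $M:=2(c^{(i)}(y)-b)/\mu$. By \eqref{fy2},
\begin{equation}\label{local}
m(u)\leq\frac\mu2\pi(M-\pi).
\end{equation}
If $M\leq0$, the user returns the exact maximizer $0$.

Suppose that $M>0$. By \eqref{local}, $\sup m=\sup_Um$, where $U:=\{u\colon\chi_i(u)<\infty,\ \pi\leq M\}$. The set $U$ is convex, and its squared diameter is at most $5M^2$. Testing $u=(M/4)(\zeta,1)$ with $\zeta\in\partial c^{(i)}(y)$ shows that $\sup m\geq\mu M^2/16$. The user runs the generalized conditional gradient method (see \cite{bach}):
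\[
u_0:=0,\qquad u_{k+1}:=u_k+\alpha_k(\hat u_k-u_k),\qquad\alpha_k:=\frac{2}{k+2},
\]
where $\hat u_k$ maximizes $\psi(u)-\mu\ip{u_k}{u}$ over $U$. One evaluation finds $\hat u_k$. Indeed, write $u_k=(\xi_k,\pi_k)$. By \eqref{fy2}, we can take $\hat u_k:=M(\zeta,1)$ with $\zeta\in\partial c^{(i)}(y-\mu\xi_k)$ if $c^{(i)}(y-\mu\xi_k)>b+\mu\pi_k$, and $\hat u_k:=0$ otherwise.

The error $\delta_k:=\sup m-m(u_k)$ is at most $\psi(\hat u_k)-\psi(u_k)-\mu\ip{u_k}{\hat u_k-u_k}$. The concavity of $\psi$ then gives $\delta_{k+1}\leq(1-\alpha_k)\delta_k+(5/2)\mu M^2\alpha_k^2$. By induction, $\delta_k\leq10\mu M^2/(k+2)$ for $k\geq1$. The user returns $u_k$ for $k:=320+\lceil IM\rceil$, so that
\[
\delta_k\leq\min\left\{\frac{\mu M^2}{32},\frac{10\mu M}{I}\right\}.
\]
Hence $m(u_k)\geq\mu M^2/32$, and \eqref{local} gives $M\leq16\pi_k$. Summing over the users, we find that
\begin{equation}\label{Gamma}
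\Gamma_j\leq\frac{160\lambda d\,\pi(g^j)}{I},
\end{equation}
and that sweep $j$ uses at most $322I+16I\pi(g^j)$ evaluations.

{\em The total weight.} Let $P:=\max_{j\leq D}\pi(g^j)$. At an index attaining this maximum, \eqref{ascent}, \eqref{Gamma}, and \eqref{range} give
\[
-\frac{320\lambda d^2DP}{I}\leq\Phi_t(g^j)\leq tP-\frac\lambda4P^2.
\]
Since $d^2D/I=O(1)$, we have $P\leq4t/\lambda+O(1)$. By \eqref{linear} and \eqref{Gamma}, there is thus an absolute constant $\kappa$ such that
\begin{equation}\label{errt}
\sup\Phi_t-\Phi_t(g^D)\leq\frac{\sup\Phi_t}{I}+\frac{\kappa d^4(t+\lambda)}{I}.
\end{equation}
Put $\tau:=8\lambda d(1+2\kappa d^4/I)=O(\lambda d)$. For all $t\in[0,\tau]$, each sweep uses $O(dI)$ evaluations, and the right side of \eqref{errt} is at most
\[
\eta_0:=\frac{\tau^2/\lambda+2\kappa d^4\tau}{I}=O\left(\frac{\lambda d^5}{I}\right).
\]
For $t=\tau$, \eqref{range}, \eqref{errt}, and $I\geq2$ give
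\[
\tau\pi(g^D)\geq\Phi_\tau(g^D)\geq\frac{\tau^2}{8\lambda d}-\frac{2\kappa d^4\tau}{I}=\tau,
\]
so $\pi(g^D)\geq1$. For $t=0$, the point $0$ is an exact maximizer and has weight $0$.

{\em Bisection.} Starting from $[0,\tau]$, $p$ bisection steps produce $t_-<t_+$ with $t_+-t_-\leq\tau/I$, together with $\eta_0$-maximizers $g_\pm$ of $\Phi_{t_\pm}$ such that $\pi(g_-)<1\leq\pi(g_+)$. Choose $\alpha\in(0,1]$ so that $g:=(1-\alpha)g_-+\alpha g_+$ has $\pi(g)=1$. For every $u\in\mathcal{D}$,
\[
\Psi_w(g_\pm)\geq\Psi_w(u)-\eta_0+(c(w)-t_\pm)(\pi(g_\pm)-1).
\]
Moreover, $\alpha(\pi(g_+)-1)=(1-\alpha)(1-\pi(g_-))\in[0,1]$. The concavity of $\Psi_w$ therefore gives $\Psi_w(g)\geq F(w)-\eta_0-\tau/I$. Lemma \ref{lem:smooth} proves \eqref{oracle} for $\ell_w(x):=\Psi_x(g)$ with $\nu=O(d^5)$. The gradient $\xi(g)$ is determined by $\Sigma g_\pm$, so only these two sums and $O(1)$ parameters are kept between runs.
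\end{proof}

\subsection{Convergence rate analysis of the accelerated method}
Suppose that $h$ has a $(\beta,\nu)$-smoothing.

\begin{algo}\label{algo:2}
\text{}

Step 0. User $1$ chooses $n\geq1$ and sets $\lambda:=(R/n)\sqrt{8/(\beta+n\nu/I)}$, $z_0:=v_0:=x_0$, and $k:=1$.

Step 1. User $1$ forms $w_k:=((k-1)z_{k-1}+2v_{k-1})/(k+1)$. The users compute the gradient $\xi_k$ of $\ell_{w_k}$ by the routine of the smoothing.

Step 2. User $1$ sets
\[
v_k:=P_C\left(v_{k-1}-\frac{k\lambda}{8}\xi_k\right),\qquad z_k:=\frac{(k-1)z_{k-1}+2v_k}{k+1}.
\]
If $k=n$, return $z_n$. Otherwise, increase $k$ by one and go to Step 1.
\end{algo}

The current vectors $v_k$, $w_k$, and $z_k$ travel on the token, so user $1$ is stateless too.

\begin{lem}\label{lem:outer}
For all $x\in C$,
\[
h(z_n)-h(x)\leq6R\sqrt{\frac{\beta}{n^2}+\frac{\nu}{In}}.
\]
\end{lem}

\begin{proof}
Put $a_k:=k(k+1)/2$. Then $a_kz_k=a_{k-1}z_{k-1}+kv_k$ and $a_k\|z_k-w_k\|^2\leq2\|v_k-v_{k-1}\|^2$. Applying \eqref{oracle} and then \eqref{proj}, we obtain
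\begin{align*}
a_kF(z_k)&\leq a_{k-1}\ell_{w_k}(z_{k-1})+k\ell_{w_k}(v_k)+\frac4\lambda\|v_k-v_{k-1}\|^2+\frac{a_k\nu\lambda}{I}\\
&\leq a_{k-1}F(z_{k-1})+kF(x)+\frac4\lambda\left(\|v_{k-1}-x\|^2-\|v_k-x\|^2\right)+\frac{a_k\nu\lambda}{I}.
\end{align*}
Sum over $k$, divide by $a_n$, and use $F\leq h\leq F+\beta\lambda$. This gives
\[
h(z_n)-h(x)\leq\frac{8R^2}{\lambda n^2}+\lambda\left(\beta+\frac{n\nu}{I}\right).
\]
The claim follows from the choice of $\lambda$ and $2\sqrt8<6$.
\end{proof}

The following is the main theorem. Recall that $d=1+\lceil\log_2I\rceil$ and $D=O(d^3)$.

\begin{thm}\label{thm:main}
Suppose that (A1)--(A4) hold and that arithmetic is exact. Put
\[
T:=d^{13}\left(\frac I\epsilon+\frac1{\epsilon^2}\right)\log\log\frac{16}{\epsilon}.
\]
\begin{enumerate}
\item[(i)] A deterministic one-way stateless method with a token of size $O(d^4)$ finds an $\epsilon$-solution with $O(T)$ evaluations and messages.
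\item[(ii)] For every integer $q\geq1$, a deterministic two-way stateless method that does not use \eqref{reverse} finds an $\epsilon$-solution with a token of size $O(qI^{1/q}d^4)$ and with $O((D+1)^{q-1}T)$ evaluations and messages.
\end{enumerate}
If there are no private constraints, $T$ can be replaced by $d^{10}(I/\epsilon+1/\epsilon^2)$.
\end{thm}

For $\epsilon\leq1/I$, the total cost in (i) depends on the number of users only through logarithms. In (ii), any fixed $q>1/\gamma$ gives a token of size $O(I^\gamma)$ at a polylogarithmic extra cost, with constants depending on $\gamma$. The choice $q=\lceil\sqrt{d/\log_2d}\,\rceil$ makes both the token size and the extra factor $I^{o(1)}$.

\begin{proof}
Implement every run of Algorithm \ref{algo:1} by Theorem \ref{thm:impl}. Each local step is then repeated at most $\varrho$ times, where $\varrho:=D+1$ in case (i) and $\varrho:=(D+1)^q$ in case (ii). Each run uses $O(\varrho I)$ messages, which is dominated by the bounds on evaluations below. Everything outside these runs needs storage of size $O(1)$, so the token sizes are as claimed.

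Suppose first that there are no private constraints, and apply Algorithm \ref{algo:2} to $h=f/G$. By Theorem \ref{thm:sum} and Lemma \ref{lem:outer}, $n=O(1/\epsilon+d^4/(I\epsilon^2))$ iterations suffice. Each uses $O(\varrho d^3I)$ evaluations. The total is $O(\varrho d^7(I/\epsilon+1/\epsilon^2))$, as claimed.

In the general case, put $\delta:=\epsilon R/8$ and, for $\theta\geq1$,
\[
h_\theta:=\frac{f/G+\theta c}{1+\theta}.
\]
The same convex combination of the smoothings in Theorems \ref{thm:sum} and \ref{thm:max} is a $(\beta,\nu)$-smoothing of $h_\theta$ with $\beta=O(d)$ and $\nu=O(d^5)$. Its routine uses $O(\varrho d^5I)$ evaluations. By Lemma \ref{lem:outer}, $n=O(\sqrt d/\epsilon+d^5/(I\epsilon^2))$ iterations minimize $h_\theta$ over $C$ to within $\delta$. Comparing with a minimizer of $f$ over $X$, we see that the output $z(\theta)\in C$ satisfies
\begin{equation}\label{pen}
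\frac{f(z(\theta))-f^\star}{G}+\theta c(z(\theta))\leq(1+\theta)\delta\leq2\theta\delta.
\end{equation}
Computing $z(\theta)$ and $c(z(\theta))$ takes $O(\varrho d^{10}(I/\epsilon+1/\epsilon^2))$ evaluations.

It remains to choose $\theta$. Let $k^*:=\lceil\log_2(8/\epsilon)\rceil$, and call $k\in\{0,\ldots,k^*\}$ {\em good} if $c(z(2^k))\leq4\delta$. Since $f\geq f^\star-2GR$ on $C$, inequality \eqref{pen} shows that $k^*$ is good. If $0$ is good, then $z(1)$ is an $\epsilon$-solution by \eqref{pen}. Otherwise, bisection finds $k$ such that $k$ is not good and $k+1$ is good. This takes $O(\log\log(16/\epsilon))$ values of $\theta$ and does not require monotonicity.

Put $\theta:=2^k$, $z:=z(\theta)$, $z':=z(2\theta)$, and $\alpha:=4\delta/(c(z)+2\delta)\in(0,1)$. By convexity and \eqref{pen}, the point $\bar z:=\alpha z+(1-\alpha)z'\in C$ satisfies
\[
\frac{f(\bar z)-f^\star}{G}\leq-\alpha\theta(c(z)-2\delta)+4(1-\alpha)\theta\delta=0,\qquad
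c(\bar z)\leq\alpha c(z)+4\delta\leq8\delta.
\]
Hence $\bar z$ is an $\epsilon$-solution.
\end{proof}

\section{Lower Bounds}\label{sec:5}
In this section, $H$ is infinite-dimensional and $C$ is the ball of radius $R$ about $x_0=0$. The methods are deterministic but may have unlimited memory and may query any user at any point.

The first proposition is known: its two terms are due to Nemirovski and Yudin \cite{ny} and to Woodworth and Srebro \cite[Theorem 1]{ws}. Their constructions are recalled to confirm that they respect (A1) and (A3).

\begin{prop}\label{prop:lower}
Let $\epsilon\leq1/8$. A deterministic method that finds an $\epsilon$-solution of every instance without private constraints in at most $n$ evaluations has $n\geq\max\{\epsilon^{-2}-1,\ I/(24\epsilon)\}$.
\end{prop}

\begin{proof}
Take $G=1$, and let $z$ be the output. Divide the queries into $k$ consecutive batches, the last of which may be short or empty. After batch $r$, choose a unit vector $e_r$ orthogonal to $e_1,\ldots,e_{r-1}$ and to all points queried so far. Choose $e_k$ orthogonal to $z$ as well.

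First, use batches of one query and $k:=n+1$, choosing $e_r$ before answering query $r$. Let every $f^{(i)}(x)$ be $\max_{r\leq k}\ip{-e_r}{x}$, and answer with the least maximizing index. At query $r$, this index is at most $r$ and does not depend on later choices. We have $f(z)\geq0$ and $f^\star\leq-R/\sqrt k$. Hence $k\geq\epsilon^{-2}$.

Second, use batches of $\lfloor I/2\rfloor$ queries and $k:=\lfloor n/\lfloor I/2\rfloor\rfloor+1\leq3n/I+1$. Put $\Lambda_1(x):=\ip{e_1}{x}-R/\sqrt k$ and $\Lambda_r(x):=\ip{e_r-e_{r-1}}{x}$ for $r\geq2$. Let $f^{(i)}$ be the sum of $|\Lambda_r|/(2\sqrt k)$ over the batches $r$ in which user $i$ is not queried. This function is $1$-Lipschitz. At a query in batch $r$, term $r$ is absent and all later terms vanish. With $\operatorname{sign}0:=0$, the answer thus depends only on earlier batches. The point $(R/\sqrt k)\sum_re_r$ shows that $f^\star=0$. Each term belongs to at least $I/2$ users, and $\sum_r\Lambda_r(z)=-R/\sqrt k$. Hence $f(z)\geq R/(4k)$, so $k\geq1/(4\epsilon)$ and $n\geq I/(24\epsilon)$.
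\end{proof}

For metric projections, Theorem \ref{thm:main} bounds the largest fixed point residual. The next proposition shows that the same guarantee for arbitrary quasi-firmly nonexpansive mappings requires of the order of $I/\epsilon^2$ evaluations. Some structure, such as access to the functions $c^{(i)}$, is therefore necessary.

\begin{prop}
Suppose that a deterministic method evaluates mappings $Q^{(i)}$ at most $n\geq1$ times in total and returns $z$. Put $k:=\lfloor n/(I-1)\rfloor+1$. Then there are quasi-firmly nonexpansive mappings with a common fixed point in $C$ for which $\max_i\|z-Q^{(i)}(z)\|\geq R/\sqrt{2k}$.
\end{prop}

\begin{proof}
Put $a:=R/\sqrt{2k}$ and $b:=R/\sqrt{2n}$. Use $k$ batches of $I-1$ queries, the last being shorter. Every unit vector below is chosen orthogonal to all earlier ones and to all points queried so far. Choose $e_r$ after batch $r$, with $e_k$ also orthogonal to $z$. Answer a new query $(i,x)$ as follows. If $x$ was first queried in an earlier batch $r$, put $Q^{(i)}(x):=x+ae_r$. Otherwise, choose a new unit vector $u$ and put $Q^{(i)}(x):=x+bu$.

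Let $x^\star$ be the sum of all the vectors $ae_r$ and $bu$. Then $\|x^\star\|\leq R$, and $x^\star$ was never queried, because $\ip{e_k}{x^\star}\neq0$. Put $Q^{(i)}(x):=x^\star$ for all remaining pairs $(i,x)$. Each $Q^{(i)}$ has $x^\star$ as its only fixed point and satisfies $\ip{x-Q^{(i)}(x)}{Q^{(i)}(x)-x^\star}=0$ for all $x$. At most $I-1$ users give an answer of the second kind at $z$. Any other user has residual $a$ or $\|z-x^\star\|\geq a$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:6}
Under (A1)--(A4), stateless users on a ring can solve Lipschitz convex problems with private sublevel constraints at the optimal deterministic cost, up to logarithmic factors. In exact arithmetic, a token of $O(\log^4I)$ vectors moving in one fixed direction is enough. If the token may move in both directions and hold $O(I^\gamma)$ vectors, the unstable recursion is not needed.

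The results are asymptotic. The powers of $\log I$ and the constants are large, and neither a rounding error analysis nor numerical experiments are given. Three questions remain open. The first is whether a one-way method can attain the same rate with polylogarithmically many vectors of polylogarithmic precision. The second is whether a bounded number of vectors suffices on a ring. The third is whether the requirement of repeatable answers can be dropped, which is needed to treat stochastic subgradients.

\end{document}
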